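# Sensitivity bounds when the unobserved confounder is independent of the observed covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rosenbaum's $\Gamma$-selection bias condition is usually explained by a logistic regression in which an unobserved confounder is added to a function of the covariates. Model-based sensitivity analyses also take the confounder to be independent of the covariates. Neither convention alone loses any generality, and we determine what the two lose together. Let $\Lambda(\Gamma)$ be the smallest odds ratio with which an additive, independent confounder can reproduce every distribution with $\Gamma$-selection bias. We construct one explicit confounder that works for all such distributions, and prove that $\log\Lambda(\Gamma)\sim(\pi\log 2)\sqrt\Gamma$ as $\Gamma\to\infty$. If the propensity score takes only $m$ values, the required odds ratio has order $\Gamma^{2m}$. A binary confounder can reproduce every such distribution if and only if $\Gamma<2$. We also give the sharp bound on the average treatment effect under independence, and a test with optimal design sensitivity. Independence can raise the optimal design sensitivity from $\Gamma$ to $\exp(c\sqrt\Gamma)$, and we find the largest possible $c$.

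## 1 Introduction

Let $Z\in\{0,1\}$ be a treatment, $Y(1),Y(0)$ real potential outcomes, and $X\in\mathbb R^d$ covariates. We observe $(X,Z,Y)$, where $Y=Y(Z)$, and wish to learn the average treatment effect (ATE) $\tau=\mathbb E[Y(1)-Y(0)]$. The propensity score $e(x)=P(Z=1\mid X=x)$ is assumed to lie in $(0,1)$. Suppose that an unobserved variable $U$ satisfies

$$\{Y(1),Y(0)\}\perp\!\!\!\perp Z\mid X,U. \tag{1.1}$$

Yadlowsky et al. [18] bound $\tau$ when $U$ changes the odds of treatment by a factor of at most $\Gamma$. They solve a worst-case problem at each $x$ and average over $X$. Their worst-case likelihood ratio corresponds to a binary confounder. Its prevalence, which is recorded by their normalizing function $\nu_1(x)$, is tuned separately at every $x$.

The confounder in their simulations is of a different kind: it acts on treatment through a fair coin that is independent of $X$. Such independence can be plausible, for instance when the suspected confounder is a genotype. We ask how strong a confounder with one distribution and one effect at every $x$ must be to do everything that the tuned confounder can do. The answer is close to $\Gamma^2$ for $\Gamma$ near 1, and grows exponentially in $\sqrt\Gamma$.

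### 1.1 Independent confounder condition

Let $\mathcal M(\Gamma)$ be the set of laws of $(X,Z,Y(1),Y(0))$ that admit a $U$ satisfying (1.1) and

$$\operatorname{logit}P(Z=1\mid X,U)=\kappa(X)+\log(\Gamma)\,b(U),\qquad 0\le b\le 1. \tag{1.2}$$

This is the $\Gamma$-selection bias condition of [13, 18]. Let $\mathcal M_\perp(\Gamma)$ be the subset for which $U$ can also be taken independent of $X$. The functions $\kappa$ and $b$, the law of $U$, and the law of the outcomes given $(X,U)$ are otherwise unrestricted.

Additivity alone is no restriction, because a term $b(X,U)$ becomes additive when we rename $(X,U)$ as $U$. Independence alone is no restriction either, because we can write $U=f(X,\xi)$ with $\xi$ independent of $X$, at the cost of an interaction. The two substitutions cannot be made together.

### 1.2 Goal: Comparing the two conditions

For $\Gamma>1$ and a set $E\subseteq(0,1)$ of propensity scores, define

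$$\Lambda_E(\Gamma)=\inf\{\Lambda:\ \text{every }P\in\mathcal M(\Gamma)\text{ with }e(X)\in E\text{ a.s. belongs to }\mathcal M_\perp(\Lambda)\},$$

and put $\Lambda(\Gamma)=\Lambda_{(0,1)}(\Gamma)$. Our goal is to evaluate this quantity. It compares full joint laws, so an upper bound limits what independence can gain for any causal estimand. We show that the limit is already reached, asymptotically, by tests of $\tau\le0$.

**Notation** We write $\sigma(s)=1/(1+\exp(-s))$ and $\rho=(\Gamma-1)/(\Gamma+1)$. A *profile* is a bounded nondecreasing function $g$ on $(0,1)$, and $\operatorname{osc}g=g(1-)-g(0+)$. The Fisher–Rao length of an interval $E$ is

$$\ell(E)=\int_E\frac{de}{\sqrt{e(1-e)}},\qquad\text{so that }\ell((0,1))=\pi.$$

### 1.3 Related Work

Sensitivity analysis goes back to Cornfield et al. [2], and design sensitivity to Rosenbaum [14]. Building on Rosenbaum and Rubin [15], Imbens [9] uses (1.2) with a fair coin independent of $X$ and a parametric outcome model. Dorie et al. [6] retain an independent binary confounder and relax the outcome model.

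The closest work examines these conventions. Zhang and Tchetgen Tchetgen [19] ask whether assumptions on the law of $U$ make conclusions look too robust, and respond by leaving the law of $U$ given $X$ unrestricted in a parametric regression. Diegert et al. [4] study the assumption that omitted variables are uncorrelated with the controls in linear regression. Heng and Small [8] sharpen Rosenbaum's bounds when $X$ and $U$ interact. We know of no earlier bound on $\Lambda(\Gamma)$, or proof that it is finite.

Wang and Krieger [17] identify binary confounders as the worst case in matched pairs. The number of confounder levels matters for risk-difference Cornfield conditions [5] and in finite mixture models [10]. Here it matters because one law must serve every propensity score.

Our proofs use Plackett's constant odds ratio distribution [12] and ideas from the comparison of experiments [1, 11]. The reduction to two-valued likelihood ratios is familiar from [3, 18], and the use of monotone rearrangements for sharp bounds from [7].

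### 1.4 Outline

Section 2 reduces the problem to $2\times2$ tables and treats finitely many propensity scores. Section 3 treats an interval of scores. Section 4 concerns the ATE and design sensitivity, and Section 5 gives numerical values. Proofs are in the appendices.

## 2 With finitely many propensity scores

### 2.1 A reduction to odds ratios

For a profile $g$ and $e\in(0,1)$, put $p_{g,e}(t)=\sigma(\kappa_g(e)+g(t))$, where $\kappa_g(e)$ is the unique constant with $\int_0^1p_{g,e}=e$. Then $P\in\mathcal M_\perp(\Lambda)$ if and only if there are a profile with $\operatorname{osc}g\le\log\Lambda$ and a uniform variable $T$ on $(0,1)$, independent of $X$, such that

$$P(Z=1\mid X,T,Y(1),Y(0))=p_{g,e(X)}(T). \tag{2.1}$$

For sufficiency, take $U=T$. For necessity, let $g$ be the quantile function of $\log(\Lambda)b(U)$, let $T$ be its probability integral transform with ties broken by independent noise, and use (1.1) and the tower property.

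Cutting $T$ at $t\in(0,1)$ and tabulating against $Z$ gives, with $p=p_{g,e}$, the cells

$$A=\int_t^1p,\qquad B=\int_t^1(1-p),\qquad C=\int_0^tp,\qquad D=\int_0^t(1-p).$$

For fixed $\Gamma$, call $g$ **dominant at $e$** if $AD\ge\Gamma BC$ at every cut $t$.

**Lemma 2.1.** *If $g$ is dominant at every $e\in E$, then every $P\in\mathcal M(\Gamma)$ with $e(X)\in E$ has a representation (2.1) with this $g$. Conversely, there is one such $P$, with binary $Y(1)=Y(0)$, whose representing profiles are all dominant throughout $E$. Hence*

$$\log\Lambda_E(\Gamma)=\inf\{\operatorname{osc}g:\ g\text{ is dominant at every }e\in E\}.$$

The next lemma lets us combine profiles by adding them.

**Lemma 2.2.** *If $g$ is dominant at $e$ and $\tilde g-g$ is a profile, then $\tilde g$ is dominant at $e$.*

### 2.2 The cost of each propensity score

Put $u=2t-1$ and $v=1-2e$, and define $R=R(u,v)>0$ by

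$$R^2=(\rho u-v)^2+(1-\rho^2)(1-v^2)=(\rho v-u)^2+(1-\rho^2)(1-u^2). \tag{2.2}$$

The following profile is the conditional log odds in Plackett's distribution.

**Lemma 2.3.** *The profile*

$$g_e(t)=2\operatorname{arsinh}\frac{\rho u-v}{\sqrt{(1-\rho^2)(1-v^2)}}$$

*satisfies $AD=\Gamma BC$ at propensity score $e$ and every cut. Moreover, $g_e'(t)=4\rho/R$ and $\operatorname{osc}g_e=2\log\Gamma$.*

**Theorem 2.1.** *If $E$ is a single point, then $\Lambda_E(\Gamma)=\Gamma^2$. If $E$ has $m$ points, there is $c_E>0$ such that*

$$c_E\Gamma^{2m}\le\Lambda_E(\Gamma)\le\Gamma^{2m}\qquad\text{for all }\Gamma>1.$$

The proofs are in Appendix A. Independence is a restriction even when $e(X)$ is constant, because the outcome distributions may still vary with $X$.

## 3 With a continuous propensity score

Since each additional score costs a factor of order $\Gamma^2$, one might expect $\Lambda(\Gamma)$ to be infinite. It is finite because nearby scores can share the same increments of $g$.

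### 3.1 A universal confounder

Define $g^*$, up to an additive constant, by

$$\frac{dg^*}{du}=\begin{cases}\dfrac{2\rho}{\sqrt{(1-\rho^2)(1-u^2)}},&|u|\le\rho,\\[3mm]\dfrac{2\rho}{1-\rho|u|},&\rho<|u|<1.\end{cases} \tag{3.1}$$

**Theorem 3.1.** *Every $P\in\mathcal M(\Gamma)$ has a representation (2.1) with profile $g^*$. For every $\Gamma>1$,*

$$\frac{\Gamma(\Gamma^2+\Gamma+1)}3\ \le\ \Lambda(\Gamma)\ \le\ (1+\rho)^4\exp\left\{2\left(\sqrt\Gamma-\frac1{\sqrt\Gamma}\right)\arcsin\rho\right\}. \tag{3.2}$$

*In particular, $\log\Lambda(\Gamma)\sim2\log\Gamma$ as $\Gamma\downarrow1$.*

### 3.2 Asymptotic properties

Our main result gives the exact growth rate for large $\Gamma$.

**Theorem 3.2.** *For every interval $E\subseteq(0,1)$ of positive length,*

$$\lim_{\Gamma\to\infty}\frac{\log\Lambda_E(\Gamma)}{\sqrt\Gamma}=\ell(E)\log2 .$$

*In particular, $\Lambda(\Gamma)=\exp\{(\pi\log2+o(1))\sqrt\Gamma\}$.*

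The exponential growth does not come from poor overlap, since it occurs for $E=[0.49,0.51]$ as well. Its source is the cut $t=1-e$, at which dominance forces $B=C\le\sqrt{e(1-e)/\Gamma}$. A profile with a large constant slope $a$ near this cut has $B\approx(\log2)/a$. It therefore needs slope about $\sqrt\Gamma\log2/\sqrt{e(1-e)}$, and it needs this for every $e\in E$. The proof shows that irregular profiles do no better.

### 3.3 Confounders with few levels

**Proposition 3.1.**

*(a) A two-valued profile with oscillation $\log\Lambda$ that is dominant throughout $(0,1)$ exists if and only if $\Gamma<2$ and $\Lambda\ge\Gamma/(2-\Gamma)$. In that case a fair coin works.*

*(b) The least number of values of a profile that is dominant throughout $(0,1)$ is at least $\sqrt\Gamma/\pi$, and is $O(\sqrt\Gamma)$.*

By Lemma 2.1, when $\Gamma\ge2$ some laws in $\mathcal M(\Gamma)$ cannot be produced by any additive, independent binary confounder, whatever its strength and prevalence. See Appendix B for the proofs.

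## 4 Sensitivity of the ATE with an independent confounder

### 4.1 A sharp lower bound on the ATE

Let $F_z(\cdot\mid x)$ be the distribution function of $Y$ given $Z=z$ and $X=x$. With $e=e(x)$ and $p=p_{g,e}$, put

$$S_1(t)=\frac1e\int_0^tp,\qquad S_0(t)=\frac1{1-e}\int_0^t(1-p),$$

$$\tau_g(x)=\int_0^1\left\{F_1^{-1}(S_1(t)\mid x)-F_0^{-1}(S_0(t)\mid x)\right\}dt .$$

**Theorem 4.1.** *Suppose $\mathbb E\big[\mathbb E(|Y|\mid Z=z,X)\big]<\infty$ for $z=0,1$. The smallest ATE among laws in $\mathcal M_\perp(\Lambda)$ with the given observed distribution is*

$$\tau_\perp^-(\Lambda)=\min_{\operatorname{osc}g\le\log\Lambda}\mathbb E[\tau_g(X)].$$

Unlike in [18], the optimization is outside the expectation over $X$. Upper bounds follow on replacing $Y$ by $-Y$.

### 4.2 Proposed estimation methodology

Fit $\hat e$ and distribution functions $\hat F_0,\hat F_1$ on an independent sample, and substitute them into $\tau_g$ to obtain $\hat\tau_g$. For i.i.d. observations $X_1,\dots,X_n$, let

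$$\hat\tau_\perp^-=\inf_{\operatorname{osc}g\le\log\Lambda}\frac1n\sum_{i=1}^n\hat\tau_g(X_i).$$

**Proposition 4.1.** *Suppose that $F_z$ and $\hat F_z$ are supported on $[0,1]$, and that $e,\hat e\in[\epsilon,1-\epsilon]$ for some $\epsilon>0$. Let*

$$r_n=\int\Big\{|\hat e(x)-e(x)|+\sum_{z=0}^1\int_0^1|\hat F_z(y\mid x)-F_z(y\mid x)|\,dy\Big\}\,dP_X(x).$$

*For fixed $\Lambda$, we have $\hat\tau_\perp^--\tau^-_\perp(\Lambda)=O_p(r_n+n^{-1/2})$.*

### 4.3 Hypothesis testing and design sensitivity

Let $Q$ be an alternative with no unobserved confounding and a positive ATE. Let $\tilde\Gamma(Q)$ be the infimum of those $\Gamma$ for which some law in $\mathcal M(\Gamma)$ has $\tau\le0$ and the same observed distribution as $Q$. Define $\tilde\Lambda(Q)$ in the same way with $\mathcal M_\perp$. Above these thresholds no valid test has power exceeding its level, so they bound the design sensitivity of every test.

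Under the conditions of Proposition 4.1 with $r_n=o_p(n^{-1/4})$, consider the test that rejects $\{P\in\mathcal M_\perp(\Lambda),\ \tau\le0\}$ when $\hat\tau_\perp^->n^{-1/4}$. Its rejection probability tends to zero under each null law. It tends to one under $Q$ when $\Lambda<\tilde\Lambda(Q)$. The test therefore attains the optimal design sensitivity $\tilde\Lambda(Q)$.

The following inequality shows how large this can be.

**Theorem 4.2.** *Let $I\subset(0,1)$ be a compact interval of positive length, and let $w$ be positive and continuous on $I$. Suppose that $P\in\mathcal M_\perp(\Lambda)$ has outcomes in $[0,1]$, and that $P(e(X)\in S)\ge\int_Sw$ for all Borel $S\subseteq I$. Then*

$$\tau\ \ge\ \frac{4\log2-o(1)}{\log\Lambda}\Big(\int_I\sqrt w\Big)^2-2\,\mathbb E|Y-Z|,$$

*where the $o(1)$ term depends only on $I$, $w$ and $\Lambda$, and vanishes as $\Lambda\to\infty$.*

We apply it to two unconfounded alternatives with binary outcomes.

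**Example 1.** Let $X$ be uniform on $\operatorname{logit}I$, and let $e(X)=\sigma(X)$. Let $a=a(X)\in(0,\min(e,1-e))$ solve $(e-a)(1-e-a)=\Gamma a^2$. Set $P(Y(1)=0\mid X)=a/e$ and $P(Y(0)=1\mid X)=a/(1-e)$.

**Example 2.** Fix any law of $(X,Z)$ for which $e(X)$ has a density bounded away from zero on some interval. Let $Y(1)\sim\text{Bernoulli}(1-\beta)$ and $Y(0)\sim\text{Bernoulli}(\beta)$ be independent of $(X,Z)$, where $\beta=1/(1+\sqrt\Gamma)$.

In both examples the outcome follows a logistic model with treatment coefficient $\log\Gamma$.

**Corollary 4.1.** *In both examples $\tilde\Gamma(Q)=\Gamma$, and the lower bound of [18] crosses zero exactly there. As $\Gamma\to\infty$,*

$$\log\tilde\Lambda(Q)=(\ell(I)\log2+o(1))\sqrt\Gamma\ \ \text{in Example 1},\qquad\log\tilde\Lambda(Q)\asymp\sqrt\Gamma\ \ \text{in Example 2}.$$

*Example 1 is extremal: uniformly over alternatives with $e(X)\in I$ and $\tilde\Gamma(Q)\le\Gamma$, we have $\log\tilde\Lambda(Q)\le(\ell(I)\log2+o(1))\sqrt\Gamma$.*

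The proofs for this section are in Appendix C.

## 5 Numerical values

Table 1 evaluates our formulas. For example, a finding that can be explained by selection bias $\Gamma=2$ can always be explained by an independent confounder with odds ratio $5.12$. An odds ratio of $4.66$ does not suffice to reproduce every law in $\mathcal M(2)$.

**Table 1.** Odds ratio that an independent confounder needs to reproduce $\mathcal M(\Gamma)$. Bounds are rounded outward.

| $\Gamma$ | 1.5 | 2 | 3 | 5 | 9 |
|---|---|---|---|---|---|
| Constant propensity score (exact) | 2.25 | 4 | 9 | 25 | 81 |
| Any propensity score, lower bound (3.2) | 2.37 | 4.66 | 13 | 51.6 | 273 |
| Any propensity score, upper bound (3.2) | 2.45 | 5.12 | 17.0 | 106 | 1476 |
| Any propensity score, binary confounder (exact) | 3 | $\infty$ | $\infty$ | $\infty$ | $\infty$ |

## 6 Discussion

The parameter in Rosenbaum's condition and the parameter in a logistic model with an independent confounder are both described as the confounder's odds ratio, but they are on different scales. A study that is insensitive to a very strong independent confounder may be sensitive to a much weaker one whose prevalence varies with the covariates. Theorem 3.1 gives a conversion that is safe for every study, and Corollary 4.1 shows that no such conversion can be polynomial.

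These are worst-case comparisons. The exponential gap in design sensitivity arises for strong associations between treatment and outcome, and a particular study may show a much smaller gap. Theorem 4.1 gives the bound for that study. We have not found the exact value of $\Lambda(\Gamma)$ at fixed $\Gamma$, or root-$n$ confidence intervals for $\tau_\perp^-$.

## References

[1] D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24:265–272, 1953.

[2] J. Cornfield, W. Haenszel, E. Hammond, A. Lilienfeld, M. Shimkin, and E. Wynder. Smoking and lung cancer: Recent evidence and a discussion of some questions. *Journal of the National Cancer Institute*, 22:173–203, 1959.

[3] F. Delbaen. A remark on the structure of expectiles. arXiv:1307.5881, 2013.

[4] P. Diegert, M. A. Masten, and A. Poirier. Assessing omitted variable bias when the controls are endogenous. arXiv:2206.02303, 2022.

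[5] P. Ding and T. J. VanderWeele. Generalized Cornfield conditions for the risk difference. *Biometrika*, 101:971–977, 2014.

[6] V. Dorie, M. Harada, N. B. Carnegie, and J. Hill. A flexible, interpretable framework for assessing sensitivity to unmeasured confounding. *Statistics in Medicine*, 35:3453–3470, 2016.

[7] J. Dorn and K. Guo. Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *Journal of the American Statistical Association*, 118:2645–2657, 2023.

[8] S. Heng and D. S. Small. Sharpening the Rosenbaum sensitivity bounds to address concerns about interactions between observed and unobserved covariates. arXiv:2004.00766, 2020.

[9] G. W. Imbens. Sensitivity to exogeneity assumptions in program evaluation. *American Economic Review*, 93(2):126–132, 2003.

[10] S. J. Jun and F. Zincenko. Sensitivity analysis for the average treatment effect under discrete unobserved confounders. arXiv:2606.22255, 2026.

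[11] E. L. Lehmann. Comparing location experiments. *Annals of Statistics*, 16:521–533, 1988.

[12] R. L. Plackett. A class of bivariate distributions. *Journal of the American Statistical Association*, 60:516–522, 1965.

[13] P. R. Rosenbaum. *Observational Studies*. Springer, second edition, 2002.

[14] P. R. Rosenbaum. Design sensitivity in observational studies. *Biometrika*, 91:153–164, 2004.

[15] P. R. Rosenbaum and D. B. Rubin. Assessing sensitivity to an unobserved binary covariate in an observational study with binary outcome. *Journal of the Royal Statistical Society B*, 45:212–218, 1983.

[16] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[17] L. Wang and A. M. Krieger. Causal conclusions are most sensitive to unobserved binary covariates. *Statistics in Medicine*, 25:2257–2271, 2006.

[18] S. Yadlowsky, H. Namkoong, S. Basu, J. Duchi, and L. Tian. Bounds on the conditional and average treatment effect in the presence of unobserved confounders. arXiv:1808.09521, 2018. Revised version in *Annals of Statistics*, 50, 2022.

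[19] B. Zhang and E. J. Tchetgen Tchetgen. A semiparametric approach to model-based sensitivity analysis in observational studies. arXiv:1910.14130, 2019.

## A Proofs for finitely many propensity scores

With the margins $A+B=1-t$ and $A+C=e$ fixed, the odds ratio $AD/(BC)$ is strictly increasing in $A$. Let $A_\Gamma(e,t)$ be the value of $A$ at which it equals $\Gamma$. This value is continuous in $(e,t)$ and exceeds $(1-t)e$. Dominance at $e$ is equivalent to

$$\int_t^1p_{g,e}\ge A_\Gamma(e,t)\qquad\text{for all }t. \tag{A.1}$$

### A.1 Proof of Lemma 2.1

Let $P\in\mathcal M(\Gamma)$, and put $p_j=\sigma(\kappa(X)+j\log\Gamma)$ for $j=0,1$. By (1.2), $P(Z=1\mid X,U)=\lambda p_1+(1-\lambda)p_0$ for some $\lambda=\lambda(X,U)\in[0,1]$. Draw $(X,U,Y(1),Y(0))$ from its law, then $V\sim\text{Bernoulli}(\lambda)$, and then $Z\sim\text{Bernoulli}(p_V)$. This reproduces $P$ and makes the potential outcomes independent of $Z$ given $(X,V)$.

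Put $t(x)=P(V=0\mid X=x)$. When $0<t(x)<1$, the conditional table of $(V,Z)$ has odds ratio $\Gamma$. By (A.1) there is a measurable $\omega(x)\in(0,1]$ with

$$A_\Gamma(e,t)=\omega\int_t^1p_{g,e}+(1-\omega)(1-t)e,\qquad e=e(x),\ t=t(x).$$

Set $\omega(x)=1$ when $t(x)\in\{0,1\}$.

Now draw $X$ and an independent uniform $T$. With probability $\omega(X)$ set $V'=1\{T>t(X)\}$, and otherwise draw $V'\sim\text{Bernoulli}(1-t(X))$ afresh. Draw the potential outcomes from their original conditional law given $(X,V)$, evaluated at $(X,V')$. Finally, draw $Z\sim\text{Bernoulli}(p_{g,e(X)}(T))$, so that (2.1) holds. The choice of $\omega$ gives $(X,V',Z)$ the law of $(X,V,Z)$, and the potential outcomes are independent of $Z$ given $(X,V')$. The resulting law is therefore $P$.

For the converse, let $(e_j,t_j)$ be a dense sequence in $E\times(0,1)$, and let $X$ take each value $j$ with positive probability. Given $X=j$, let $(V,Z)$ be binary with means $1-t_j$ and $e_j$ and odds ratio $\Gamma$. Put $Y(1)=Y(0)=U=V$. This law lies in $\mathcal M(\Gamma)$. In any representation (2.1), the function $\phi(t)=\mathbb E[Y(1)\mid X=j,T=t]$ takes values in $[0,1]$ and has integral $1-t_j$. Since $p_{g,e_j}$ is nondecreasing,

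$$A_\Gamma(e_j,t_j)=\int_0^1\phi\,p_{g,e_j}\le\int_{t_j}^1p_{g,e_j}.$$

Continuity gives (A.1) throughout $E$. ∎

### A.2 Proof of Lemma 2.2

The difference $p_{\tilde g,e}-p_{g,e}$ has integral zero. It has the sign of the nondecreasing function $\kappa_{\tilde g}(e)-\kappa_g(e)+\tilde g-g$. Its integral over each $(t,1)$ is therefore nonnegative, and (A.1) is preserved. ∎

### A.3 Proof of Lemma 2.3

Direct calculation gives $g_e'=4\rho/R$, together with

$$\sigma(g_e)=\frac12+\frac{\rho u-v}{2R}=\frac12+\frac{\partial_uR}{2\rho},\qquad R(\pm1,v)=1\mp\rho v.$$

Hence $\int_0^1\sigma(g_e)=(1-v)/2=e$, so $\kappa_{g_e}(e)=0$. With $c=(1-R)/\rho$, integration gives

$$4A=1-u-v+c,\quad4B=1-u+v-c,\quad4C=1+u-v-c,\quad4D=1+u+v+c.$$

The equation $AD=\Gamma BC$ is equivalent to $AD-BC=\rho(AD+BC)$, which reads

$$2(c-uv)=\rho(1+c^2-u^2-v^2).$$

This is (2.2) with $R=1-\rho c$. Finally, the odds of $\sigma(g_e)$ at $u=\pm1$ are $\Gamma^{\pm1}e/(1-e)$, so $\operatorname{osc}g_e=2\log\Gamma$. ∎

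### A.4 Proof of Theorem 2.1

By Lemmas 2.2 and 2.3, the profile $\sum_{e\in E}g_e$ is dominant on $E$ and has oscillation $2m\log\Gamma$.

Conversely, let $g$ be dominant on $E$. Sending the cut to 1 and to 0 gives

$$\kappa_g(e)+g(1-)\ge\operatorname{logit}e+\log\Gamma,\qquad\kappa_g(e)+g(0+)\le\operatorname{logit}e-\log\Gamma. \tag{A.2}$$

This settles the case $m=1$.

Let $e<e'$ be consecutive points of $E$, and put $\delta=(e'-e)/4$ and $t=1-(e+e')/2$. Dominance implies $BC\le1/(4\Gamma)$ in every table.

- At score $e$ and cut $t+\delta$, we have $B\ge\delta$ and $C\ge\delta p_{g,e}(t)$.
- At score $e'$ and cut $t-\delta$, we have $C\ge\delta$ and $B\ge\delta(1-p_{g,e'}(t))$.

Thus $p_{g,e}(t)$ and $1-p_{g,e'}(t)$ are both at most $1/(4\delta^2\Gamma)$. If $2\delta^2\Gamma\ge1$, taking logits gives

$$\kappa_g(e')-\kappa_g(e)\ge2\log(2\delta^2\Gamma).$$

If $2\delta^2\Gamma<1$, the same inequality holds because $\kappa_g$ is increasing. Sum it over the $m-1$ consecutive pairs. Then apply the first inequality of (A.2) at $\min E$ and the second at $\max E$. The result is $\operatorname{osc}g\ge2m\log\Gamma+\log c_E$, with $c_E>0$ depending only on $E$. ∎

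## B Proofs for a continuous propensity score

### B.1 Proof of Theorem 3.1

By (2.2), $R(u,\cdot)$ is minimized over $[-1,1]$ at $v=u/\rho$ when $|u|\le\rho$, and at $v=\operatorname{sign}u$ otherwise. Thus (3.1) equals $\sup_e dg_e/du$, and $g^*-g_e$ is nondecreasing for every $e$. Lemmas 2.1–2.3 give the representation. Integrating (3.1) gives

$$\operatorname{osc}g^*=\frac{4\rho\arcsin\rho}{\sqrt{1-\rho^2}}+4\log(1+\rho),$$

which is the logarithm of the upper bound in (3.2).

For the lower bound, let $g$ be dominant on $(0,1)$, and put $r=\exp(g)/\int\exp(g)$. As $e\to0$, we have $p_{g,e}/e\to r$ uniformly. Dominance therefore gives $t\int_t^1r\ge\Gamma(1-t)\int_0^tr$, that is,

$$\int_0^tr\le\frac t{\Gamma-(\Gamma-1)t}=\int_0^tr_0,\qquad r_0(t)=\frac\Gamma{\{\Gamma-(\Gamma-1)t\}^2},$$

with equality at $t=1$. By convexity, $1/r\ge1/r_0-(r-r_0)/r_0^2$. Since $-1/r_0^2$ is increasing, integration by parts shows that $-\int(r-r_0)/r_0^2\ge0$. Hence

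$$\int\exp(g)\int\exp(-g)=\int\frac1r\ge\int\frac1{r_0}=\frac{\Gamma^2+\Gamma+1}{3\Gamma}. \tag{B.1}$$

Next let $e\to0$ in the first inequality of (A.2), and $e\to1$ in the second. This gives

$$\exp(g(1-))\ge\Gamma\int\exp(g),\qquad\exp(-g(0+))\ge\Gamma\int\exp(-g). \tag{B.2}$$

Multiplying these and using (B.1) proves the lower bound. The logarithms of both sides of (3.2) are $2\log\Gamma+O(\log^2\Gamma)$ as $\Gamma\downarrow1$. ∎

### B.2 Proof of the upper bound in Theorem 3.2

The lower bound is proved in Section C.4.

Fix $\delta\in(0,1/4)$. Let $J$ be the $\delta/2$-neighborhood of $\{1-e:e\in E\cap[\delta,1-\delta]\}$. Define two profiles by their derivatives:

$$h_1'(t)=\sqrt\Gamma\Big\{\delta+\frac{1_J(t)\log2}{\sqrt{t(1-t)}}\Big\},\qquad h_2'(t)=\sup_{e\notin[\delta,1-\delta]}g_e'(t).$$

**Step 1: extreme scores.** By Lemma 2.2, $h_2$ is dominant at each $e\notin[\delta,1-\delta]$. For such $e$ and for $t\in[2\delta,1-2\delta]$, we have $R\ge|v-\rho u|\ge2\delta$, so $h_2'(t)\le2/\delta$. For every $t$, the second expression in (2.2) gives $h_2'(t)\le\sqrt{\Gamma/(t(1-t))}$. Therefore

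$$\operatorname{osc}h_2\le2/\delta+O(\sqrt{\delta\Gamma}),$$

with an absolute implied constant.

**Step 2: the remaining scores.** We show that $h_1$ is dominant on $E\cap[\delta,1-\delta]$ for all large $\Gamma$. All estimates below are uniform in $e$ and in the cut. Put

$$t_0=1-e,\qquad\zeta=\Gamma^{-1/4},\qquad\varepsilon=\exp(-\delta\Gamma^{1/4}),\qquad s(t)=\kappa_{h_1}(e)+h_1(t),\qquad p=\sigma(s).$$

The slope of $s$ is at least $\delta\sqrt\Gamma$. If $s(t_0-\zeta)\ge0$, then for large $\Gamma$

$$\int_0^1(1-p)\le t_0-\zeta+\frac1{\delta\sqrt\Gamma}<1-e,$$

which is impossible. So $s(t_0-\zeta)<0$, and likewise $s(t_0+\zeta)>0$. It follows that $p/(1-p)\le\varepsilon$ to the left of the window $W=[t_0-2\zeta,t_0+2\zeta]$, and $(1-p)/p\le\varepsilon$ to its right.

For a cut to the right of $W$, we have $A/B\ge1/\varepsilon$. Monotonicity of $p$ gives $D/C\ge(1-e)/e\ge\delta$. The odds ratio is thus at least $\delta/\varepsilon$, which exceeds $\Gamma$ for large $\Gamma$. Cuts to the left of $W$ are symmetric.

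Now take a cut $t\in W$. For large $\Gamma$ we have $W\subset J$, and the slope of $s$ on $W$ is at least

$$a=\sqrt\Gamma\Big\{\frac\delta2+\frac{\log2}{\sqrt{e(1-e)}}\Big\}.$$

Let $\psi(s)=\log(1+\exp s)=\int_{-\infty}^s\sigma$. The contributions of $W$ to $B$ and $C$ are at most $\psi(-s(t))/a$ and $\psi(s(t))/a$, respectively. The contributions from outside $W$ are at most $\varepsilon$ each. The function $\psi$ is log-concave, being the integral of the log-concave function $\sigma$, so $\psi(s)\psi(-s)\le\psi(0)^2$. Consequently

$$BC\le(\log2)^2/a^2+2\varepsilon .$$

Also $B,C\le4\zeta+\varepsilon$, so $AD=(e-C)(1-e-B)=e(1-e)-o(1)$. Hence, for large $\Gamma$,

$$\frac{AD}{\Gamma BC}\ge(1-o(1))\Big(1+\frac{\delta\sqrt{e(1-e)}}{2\log2}\Big)^2>1 .$$

**Step 3: conclusion.** By Lemma 2.2, $h_1+h_2$ is dominant on $E$ for large $\Gamma$. Thus

$$\limsup_{\Gamma\to\infty}\frac{\log\Lambda_E(\Gamma)}{\sqrt\Gamma}\le\ell(J)\log2+O(\sqrt\delta).$$

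As $\delta\to0$, we have $\ell(J)\to\ell(E)$. ∎

### B.3 Proof of Proposition 3.1

(a) Let $g$ equal $\log\Lambda$ on a set of measure $q$, and 0 elsewhere. If $g$ is dominant on $(0,1)$, then (B.2) gives

$$\Lambda\ge\Gamma(q\Lambda+1-q),\qquad\Lambda\ge\Gamma(q+(1-q)\Lambda).$$

Adding these gives $2\Lambda\ge\Gamma(\Lambda+1)$, which is the stated condition.

Conversely, take $q=1/2$, and let $p_0<p_1$ be the two values of $p_{g,e}$. For $t\ge1/2$,

$$\frac{AD}{BC}\ge\frac{p_1}{1-p_1}\cdot\frac{1-e}e=\frac{p_1+\Lambda p_0}{p_1+p_0}\ge\frac{2\Lambda}{\Lambda+1},$$

where the last step uses $p_0/p_1\ge1/\Lambda$. Cuts $t<1/2$ are symmetric.

(b) Define

$$H_g(e)=\int_0^1\min(p_{g,e},1-p_{g,e}). \tag{B.3}$$

At the cut $t=1-e$ we have $B=C$, so dominance gives $H_g(e)\le B+C\le2\sqrt{e(1-e)/\Gamma}$. Hence $\int_0^1H_g\le\pi/(4\sqrt\Gamma)$.

On the other hand, $H_g(e)\ge|e-\operatorname{Leb}\{p_{g,e}>1/2\}|$. If $g$ takes $k$ values, the measure on the right belongs to a fixed set of at most $k+1$ points, including 0 and 1. The distance to this set has integral equal to one quarter of the sum of the squared gaps, which is at least $1/(4k)$. Therefore $k\ge\sqrt\Gamma/\pi$.

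For the upper bound, take $g^*$ for the parameter $3\Gamma$ and round it to the nearest multiple of $1/2$. The result takes $O(\sqrt\Gamma)$ values. Since $\log\sigma$ is 1-Lipschitz, rounding changes each cell, at each fixed intercept, by a factor within $\exp(\pm1/4)$. Every odds ratio therefore remains at least $3\Gamma\exp(-1)>\Gamma$. ∎

## C Proofs for the average treatment effect

### C.1 Proof of Theorem 4.1

Take a representation (2.1) and condition on $X=x$. Then

$$\mathbb E[Y(1)]=\mathbb E\Big[Y\frac e{p(T)}\,\Big|\,Z=1\Big],\qquad\mathbb E[Y(0)]=\mathbb E\Big[Y\frac{1-e}{1-p(T)}\,\Big|\,Z=0\Big].$$

Given $Z=z$, the variables $T$ and $Y$ have distribution functions $S_z$ and $F_z$. The first weight is nonincreasing in $T$, and the second is nondecreasing. By the rearrangement inequality, the coupling $Y=F_z^{-1}(S_z(T))$ minimizes the first expectation and maximizes the second. Thus $\tau\ge\mathbb E\tau_g(X)$. For any $g$, setting $Y(z)=F_z^{-1}(S_z(T)\mid X)$ and drawing $Z$ by (2.1) reproduces the observed law and gives equality.

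It remains to show that the minimum is attained. Normalize profiles to take values in $[0,\log\Lambda]$. By Helly's theorem, a minimizing sequence has a pointwise convergent subsequence. Since $S_z'\in[1/\Lambda,\Lambda]$, the functions $S_z^{-1}$ are $\Lambda$-Lipschitz, and for each $x$ they converge uniformly along this subsequence. Hence the integrals $\int F_z^{-1}\,dS_z^{-1}$ converge. They are bounded in absolute value by $\Lambda\,\mathbb E(|Y|\mid Z=z,X=x)$, so dominated convergence applies. ∎

### C.2 Proof of Proposition 4.1

For outcomes in $[0,1]$,

$$\tau_g(x)=\int_0^1\{S_0^{-1}(F_0(y\mid x))-S_1^{-1}(F_1(y\mid x))\}\,dy .$$

Changing $g$ to $\tilde g$ at a fixed intercept changes $p$ by at most $\|g-\tilde g\|_1/4$ in $L^1$. Changing the intercept moves $p$ in one direction, so the $L^1$ change then equals the change in $\int p$. Therefore

$$\|p_{g,e}-p_{\tilde g,\tilde e}\|_1\le\tfrac12\|g-\tilde g\|_1+|e-\tilde e|.$$

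Also $S_z^{-1}$ is $\Lambda$-Lipschitz, and $\|S_z^{-1}-\tilde S_z^{-1}\|_\infty\le\Lambda\|S_z-\tilde S_z\|_\infty$. So $\tau_g(x)$ is Lipschitz in $(g,e,F_0,F_1)$, with $L^1$ norms on the functions and a constant depending only on $\Lambda$ and $\epsilon$.

By Markov's inequality conditional on the training sample, $\sup_g|n^{-1}\sum_i(\hat\tau_g-\tau_g)(X_i)|=O_p(r_n)$. Uniformly bounded monotone functions have $L^1$ entropy $O(1/\delta)$ at radius $\delta$ [16, Example 19.11]. The class $\{\tau_g\}$ therefore has uniform-norm entropy $O(1/\delta)$. Its bracketing integral is finite, so it is Donsker [16, Theorem 19.5]. The remaining sampling error is thus $O_p(n^{-1/2})$, uniformly in $g$. ∎

### C.3 Proof of Theorem 4.2

For outcomes in $[0,1]$, checking the cases $Z=0$ and $Z=1$ shows that

$$Y(1)-Y(0)=|Y(1)-Z|+|Y(0)-Z|-2|Y-Z| .$$

Under (2.1), the conditional mean of $|Y(z)-Z|$ given $(X,T,Y(1),Y(0))$ is $p(1-Y(z))+(1-p)Y(z)$, which is at least $\min(p,1-p)$. With $H_g$ as in (B.3), it follows that

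$$\tau\ge2\int_IH_gw-2\,\mathbb E|Y-Z| .$$

The theorem now follows from the next lemma.

**Lemma C.1.** $\displaystyle\liminf_{L\to\infty}\ L\inf_{\operatorname{osc}g\le L}\int_IH_gw\ \ge\ 2\log2\,\Big(\int_I\sqrt w\Big)^2.$

**Proof** It suffices to consider a sequence of profiles with $\operatorname{osc}g\le L\to\infty$ along which $L\int_IH_gw$ is bounded. Let $G$ be the law of $-g(T)$, and put $k(s)=\sigma(-|s|)$. As functions of the intercept $\kappa$,

$$e(\kappa)=(\sigma*G)(\kappa),\qquad e'(\kappa)=(\sigma'*G)(\kappa),\qquad H_g(e(\kappa))=(k*G)(\kappa).$$

**Step 1: localization.** Since $|k'|=\sigma'$ almost everywhere, $H_g$ is 1-Lipschitz in $e$. As $\int_IH_g\to0$, it follows that $\bar H:=\sup_IH_g\to0$. Fix $r>0$. When $e(\kappa)\in I$, the identity $|\sigma(s)-1\{s\ge0\}|=k(s)$ and the bound $k\ge\sigma(-r)$ on $[-r,r]$ give

$$|e(\kappa)-G((-\infty,\kappa])|\le\bar H,\qquad G([\kappa-r,\kappa+r])\le\bar H/\sigma(-r). \tag{C.1}$$

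Fix a partition $e_0<\dots<e_N$ of $I$. Put $\kappa_j=\kappa_g(e_j)$ and $w_j=\min_{[e_{j-1},e_j]}w$. Let $G_j$ be the restriction of $G$ to $[\kappa_{j-1}+r,\kappa_j-r]$. By (C.1), its mass satisfies $m_j\ge e_j-e_{j-1}-o(1)$.

Let $k_r$ and $f_r$ be $k$ and $\sigma'$ multiplied by $(1-|s|/r)_+$, and put $K=k_r*f_r$. The functions $k_r*G_j$ and $f_r*G_j$ vanish outside $[\kappa_{j-1},\kappa_j]$. Therefore

$$\int_{e_{j-1}}^{e_j}H_g=\int_{\kappa_{j-1}}^{\kappa_j}(k*G)(\sigma'*G)\ \ge\ \iint K(s-s')\,G_j(ds)\,G_j(ds')=:\langle G_j,G_j\rangle .$$

**Step 2: positive definiteness.** Pólya's criterion states that an even continuous function that is convex on $(0,\infty)$ and vanishes at infinity is positive definite. It applies to $k$ and to $(1-|s|/r)_+$. The function $\sigma'$ is positive definite because its Fourier transform is $\pi\xi/\sinh(\pi\xi)>0$. Products and convolutions preserve this property, so $\langle\cdot,\cdot\rangle$ is a positive semidefinite form on finite signed measures.

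The kernel $K$ is nonnegative and supported on $[-2r,2r]$. Its integral $c_r$ tends to $\int k\cdot\int\sigma'=2\log2$ as $r\to\infty$. Let $\lambda_j$ be Lebesgue measure on $[\kappa_{j-1}-r,\kappa_j+r]$. Then

$$\langle G_j,\lambda_j\rangle=c_rm_j,\qquad\langle\lambda_j,\lambda_j\rangle\le c_r(\kappa_j-\kappa_{j-1}+2r).$$

Applying the Cauchy–Schwarz inequality first to this form, and then to the sum over $j$, gives

$$\int_IH_gw\ \ge\ \sum_j\frac{c_rw_jm_j^2}{\kappa_j-\kappa_{j-1}+2r}\ \ge\ \frac{c_r\big(\sum_j\sqrt{w_j}\,m_j\big)^2}{\kappa_N-\kappa_0+2rN}.$$

**Step 3: limits.** We have $\kappa_g(e)+g(0+)\le\operatorname{logit}e\le\kappa_g(e)+g(1-)$, so $\kappa_N-\kappa_0\le L+O(1)$. Hence

$$\liminf L\int_IH_gw\ge c_r\Big(\sum_j\sqrt{w_j}\,(e_j-e_{j-1})\Big)^2.$$

Let $r\to\infty$ and refine the partition. ∎

### C.4 Proof of Corollary 4.1 and the lower bound in Theorem 3.2

In both examples, $(Y,Z)$ has odds ratio $\Gamma$ given $X$. The law $P_0$ obtained by setting $Y(1)=Y(0)=U=Y$ therefore lies in $\mathcal M(\Gamma)$, has the same observed distribution, and has $\tau=0$.

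Let $\mu_z(x)=P(Y=1\mid Z=z,X=x)$. At parameter $\Gamma'$, the lower bound of [18] is

$$\mathbb E[e\mu_1+(1-e)\theta_1-(1-e)\mu_0-e\theta_0].$$

For a binary outcome, their estimating equations give $\operatorname{logit}\theta_1=\operatorname{logit}\mu_1-\log\Gamma'$ and $\operatorname{logit}\theta_0=\operatorname{logit}\mu_0+\log\Gamma'$. The bound is thus strictly decreasing in $\Gamma'$ and vanishes at $\Gamma'=\Gamma$. Hence $\tilde\Gamma(Q)=\Gamma$.

Any alternative with $e(X)\in E$ and $\tilde\Gamma(Q)\le\Gamma$ shares its observed distribution with a null law in $\mathcal M(\Gamma+1)$. Therefore $\tilde\Lambda(Q)\le\Lambda_E(\Gamma+1)$, and Section B.2 gives all the upper bounds in the corollary.

For the lower bounds, note that any law in $\mathcal M_\perp(\Lambda)$ with binary observed outcomes has binary potential outcomes, because $0<p_{g,e}<1$. So Theorem 4.2 applies to it.

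In Example 1, let $M$ be the length of $\operatorname{logit}I$. The density of $e(X)$ is $w(e)=1/\{Me(1-e)\}$, and $a\le\sqrt{e(1-e)/\Gamma}$. Thus

$$\Big(\int_I\sqrt w\Big)^2=\frac{\ell(I)^2}M,\qquad\mathbb E|Y-Z|=2\,\mathbb E[a]\le\frac{2\ell(I)}{M\sqrt\Gamma}.$$

By Theorem 4.2, every compatible law in $\mathcal M_\perp(\Lambda)$ satisfies

$$\tau\ge\frac{4\ell(I)}M\Big\{\frac{\ell(I)\log2-o(1)}{\log\Lambda}-\frac1{\sqrt\Gamma}\Big\}.$$

For fixed $\delta\in(0,1)$ and $\log\Lambda=(1-\delta)\ell(I)\sqrt\Gamma\log2$, this is positive once $\Gamma$ is large. The models $\mathcal M_\perp(\Lambda)$ are nested, so

$$\log\tilde\Lambda(Q)\ge(\ell(I)\log2-o(1))\sqrt\Gamma.$$

In Example 2, $\mathbb E|Y-Z|=\beta\le\Gamma^{-1/2}$. The same argument with a constant $w$ gives $\log\tilde\Lambda(Q)\ge c\sqrt\Gamma$ for some $c>0$ and all large $\Gamma$.

Finally, the law $P_0$ of Example 1 shows that $\Lambda_E(\Gamma)\ge\tilde\Lambda(Q)$ whenever $I\subseteq E$. Letting compact intervals $I$ exhaust the interior of $E$ proves the lower bound in Theorem 3.2. ∎
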